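# A Short Proof of the Oracle Property for Robust Group Variable Selection in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive group LAD-LASSO selects groups of predictors in a linear regression without any moment condition on the errors. We give a short proof of its estimation consistency, selection consistency, and oracle property under the usual rates for the tuning parameters. The dimension is fixed, and the predictors are i.i.d. with a nonsingular second moment matrix. The errors are i.i.d. and independent of the predictors, and their distribution function has a positive derivative at zero. Either the predictors have mean zero or the errors have median zero.

All three properties come from one mean and variance calculation and one elementary lemma about two vectors. No expansion of the objective function, uniform convergence theorem, or argmin theorem is used. The argument also covers the weighted estimator when the errors have median zero and the weights lie in $(0,1]$, depend only on the predictors, and keep the design nondegenerate. Examples show that bounded weights alone are not enough.

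**Keywords:** Adaptive group LASSO, Least absolute deviation, Oracle property, Monotone score

# Chapter 1. Introduction

A group variable selection method has the oracle property if, in large samples, it discards the irrelevant groups and estimates the others as well as if the correct model had been supplied. Lilly [9, Theorems 4.1–4.6] states this property for two methods built on the least absolute deviation (LAD) criterion. The adaptive group LAD-LASSO is meant for outlying responses. Its weighted version, the adaptive group WLAD-LASSO, also guards against leverage points. This paper gives one elementary proof for both methods, under the assumptions listed in Chapter 3.

## 1.1 Problem Description

Consider the model

$$y_i=x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $p$ predictors are divided into $K$ groups. The dimension, the grouping, and $\beta$ do not change with $n$. For $\theta\in\mathbb R^p$, let $\theta_k$ be the subvector belonging to group $k$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

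The estimator $\hat\beta$ is any measurable minimizer of

$$Q(\theta)=\frac12\sum_{i=1}^n w_i|y_i-x_i^T\theta|+n\sum_{k=1}^K\lambda_k\|\theta_k\|.\tag{1.2}$$

The tuning parameters $\lambda_k\ge0$ may depend on $n$ and on the data in any way. The value $\lambda_k=\infty$ is read as the constraint $\theta_k=0$.

Number the groups so that $\beta_k\ne0$ exactly when $k\le k_0$. A subscript $a$ selects the coordinates of these significant groups, or the corresponding diagonal block of a matrix. A subscript $b$ selects the other coordinates. Put

$$a_n=\max_{k\le k_0}\lambda_k,\qquad b_n=\min_{k>k_0}\lambda_k,$$

where an empty maximum is $0$ and an empty minimum is $\infty$.

### 1.1.1 Why a Shorter Proof is Possible

Two random vectors must be controlled. One is the estimation error. The other is the score at $\hat\beta$, which decides whether a group is set to zero. The customary approach bounds the error first, and then studies the score on a whole neighborhood of $\beta$.

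We bound the two vectors together. After a change of scale, call them $u$ and $h$, with the score measured from its value at $\beta$. The optimality conditions show that $\|u+h\|$ cannot greatly exceed $\|u-h\|$. Monotonicity of the sign function, used at finitely many fixed points, shows that $\|u-h\|$ is either nearly zero or much smaller than $\|u+h\|$. The only possibility left is that $u+h$ is bounded and $u-h$ is nearly zero. The bound on $u$ is estimation consistency, the bound on $h$ gives selection consistency, and their near equality gives the oracle property.

## 1.2 Overview of Paper

Earlier proofs are discussed in Chapter 2. Chapter 3 states the theorems, first without weights and then with weights, and Chapter 4 concludes. Appendix A contains the proofs. Appendix B checks the condition on the weights and shows why the printed weighted theorems need further hypotheses.

# Chapter 2. Literature Review

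This chapter describes the existing routes to the oracle property and the origin of the ideas used here.

## 2.1 Methods Based on the Objective Function

### 2.1.1 LAD-LASSO and its Group Versions

The penalty in (1.2) was introduced for least squares by Wang and Leng [15], who combined the group LASSO [17] with the adaptive LASSO [18]. For ungrouped predictors, the LAD version is due to Wang, Li, and Jiang [16], and the weighted version is due to Arslan [1].

The argument in [9] has three stages. Consistency is drawn from a quadratic expansion based on Knight's identity [7]. Sparsity is drawn from a uniform linearization of the score by Koenker and Zhao [8]. Normality is drawn from a second expansion and a convergence theorem for minimizers.

Ciuperca [2] proves the oracle property for adaptive group LASSO quantile regression. In fixed dimension, that proof finds the limit of the rescaled objective function and then treats sparsity separately through the optimality conditions. Hejný, Wallin, and Bogdan [3] study the related problem of pattern recovery for general losses by empirical process methods.

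### 2.1.2 The Convexity Method

The simplest earlier route known to us rests on the convexity method of Pollard [12] and Hjort and Pollard [4]. The loss is expanded to second order at each fixed point. A convexity lemma makes the expansion uniform on compact sets, and a second lemma passes from closeness of functions to closeness of minimizers. We borrow Pollard's standardization of the predictors. The remark that a derivative of the error distribution function at one point suffices appears in [4].

### 2.1.3 Criticisms

For the unpenalized estimator, those steps finish the proof. For (1.2), two tasks remain. The rescaled penalty has no finite limit in the insignificant directions, so the argument for the minimizer must be adapted. Also, $\sqrt n\hat\beta_b\to_p0$ does not imply that $\hat\beta_b$ is exactly zero. A further bound on the slope of the loss near the random point $\hat\beta$ is needed.

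In the present proof, Lemma A.1 replaces both convexity lemmas and both remaining tasks. The second order expansion is replaced by the mean and variance of a sum of indicators.

## 2.2 Methods Based on Monotonicity

Monotonicity of the score has long been used to locate regression estimators; see Jurečková [5], and Koenker [6] for quantile regression. Ritov [13] and Niemiro [11] use monotonicity or convexity to pass from pointwise to uniform control of a score.

Our passage from $(u,h)$ to $(u+h,u-h)$ is Minty's [10] change of variables, which turns a monotone relation into a nonexpansive map. Inequality (A.2) is his inequality with an error term. The contribution here is to use this device to bound the penalized estimator and its score in a single step, with no uniform approximation. We do not claim the oracle property itself as new.

# Chapter 3. Adaptive Robust Group Variable Selection Methods

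This chapter gives the assumptions and three theorems for each method.

## 3.1 Adaptive Group LAD-LASSO

This estimator minimizes (1.2) with all $w_i=1$.

### 3.1.1 Tuning Parameter Selection

The choice in [9, 15] is $\lambda_k=\lambda/\|\tilde\beta_k\|^\gamma$, where $\gamma>0$ and $\tilde\beta$ is the unpenalized estimator. Theorem 3.1, applied with no penalty, shows that $\tilde\beta$ is $\sqrt n$-consistent. The conditions on $a_n$ and $b_n$ below therefore hold whenever

$$\sqrt n\,\lambda\to_p0\qquad\text{and}\qquad n^{(1+\gamma)/2}\lambda\to_p\infty.$$

The theorems do not require this particular choice.

### 3.1.2 Theoretical Properties

We use the following assumptions.

- **(A1)** The errors are i.i.d. and independent of the predictors. Their distribution function $F$ has a derivative $f(0)>0$ at zero.
- **(A2)** The $x_i$ are i.i.d., and $\Sigma=E(x_1x_1^T)$ is finite and positive definite.
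- **(A3)** Either $E(x_1)=0$ or $F(0)=1/2$.

A density that is continuous and positive at zero, as in [9], provides the derivative in (A1). The predictors in [9] are centered, so (A3) holds and $\Sigma$ is their covariance matrix. The second option in (A3) allows an intercept.

**Theorem 3.1. (Estimation Consistency)** *Assume (A1)–(A3). If $\sqrt n\,a_n\to_p0$, then $\hat\beta-\beta=O_p(n^{-1/2})$.*

No condition is placed here on the tuning parameters of the insignificant groups. The rate is printed as $O_p(\sqrt n)$ in [9], but the accompanying text shows that $\sqrt n$-consistency is intended.

**Theorem 3.2. (Selection Consistency)** *Assume (A1)–(A3). If $\sqrt n\,a_n\to_p0$ and $\sqrt n\,b_n\to_p\infty$, then $P(\hat\beta_b=0)\to1$.*

Theorem 3.1 keeps the significant groups away from zero. The selected groups are thus exactly the correct ones with probability tending to one.

**Theorem 3.3. (Oracle Property)** *Under the conditions of Theorem 3.2,*

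$$\sqrt n(\hat\beta_a-\beta_a)\to_d N\!\left(0,\frac{\Sigma_a^{-1}}{4f(0)^2}\right).$$

This is also the limit for the unpenalized LAD fit on the significant groups alone, as one sees by applying the theorem to that smaller model. In [9] the limiting covariance is written simply as $\Sigma_a$. When $\Sigma_a$ denotes the block of $\Sigma$, the correct expression is the one above.

## 3.2 Adaptive Group WLAD-LASSO

This estimator minimizes (1.2) with weights that may depend on $n$. Define

$$A_n=\frac1n\sum_{i=1}^n w_ix_ix_i^T,\qquad B_n=\frac1n\sum_{i=1}^n w_i^2x_ix_i^T,\qquad \Gamma_n=\frac{A_{n,a}^{-1}B_{n,a}A_{n,a}^{-1}}{4f(0)^2}.$$

### 3.2.1 Weights

The weights in [1, 9] are

$$w_i=\min\left\{1,\ \frac{p}{(x_i-\tilde\mu)^T\tilde\Sigma^{-1}(x_i-\tilde\mu)}\right\},\tag{3.1}$$

where $\tilde\mu$ is a location estimate and $\tilde\Sigma$ is a positive definite scatter estimate, both computed from the predictors. Section B.1 shows that these weights satisfy (W2) below whenever $\tilde\mu$ and $\tilde\Sigma^{-1}$ are bounded in probability.

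### 3.2.2 Theoretical Properties

We keep (A1) and (A2), and replace (A3) by the following.

- **(W1)** $F(0)=1/2$.
- **(W2)** The weights are functions of $x_1,\dots,x_n$ with $0<w_i\le1$. The matrix $A_n$ is nonsingular with probability tending to one, and $\|A_n^{-1}\|=O_p(1)$.

The list of assumptions in [9] adds only $0<w_i\le1$ for this method. That is not enough: Section B.2 shows that all three conclusions can then fail.

**Theorem 3.4. (Estimation Consistency)** *Assume (A1), (A2), (W1), and (W2). If $\sqrt n\,a_n\to_p0$, then $\hat\beta-\beta=O_p(n^{-1/2})$.*

**Theorem 3.5. (Selection Consistency)** *Under the conditions of Theorem 3.4, if also $\sqrt n\,b_n\to_p\infty$, then $P(\hat\beta_b=0)\to1$.*

**Theorem 3.6. (Oracle Property)** *Under the conditions of Theorem 3.5,*

$$\Gamma_n^{-1/2}\sqrt n(\hat\beta_a-\beta_a)\to_dN(0,I).$$

*In particular, if $\Gamma_n\to_p\Gamma$ for a constant matrix $\Gamma$, then $\sqrt n(\hat\beta_a-\beta_a)\to_dN(0,\Gamma)$.*

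The same limit holds for the unpenalized fit on the significant groups with the same weights. The condition on $b_n$ is misprinted in Theorem 4.5 of [9]. It is omitted from Theorem 4.6 there, although that theorem is derived from Theorem 4.5.

# Chapter 4. Conclusion

Under the assumptions of Chapter 3, all six theorems follow from one linear relation between the estimation error and the score at the estimator. Establishing that relation requires the behavior of the score at only finitely many nonrandom points at a time. Zero residuals, multiple minimizers, and data-dependent tuning parameters need no separate treatment.

The results concern a fixed number of predictors. We have not addressed whether a tuning parameter chosen by BIC or cross-validation meets the required rates.

# Bibliography

[1] O. Arslan. Weighted LAD-LASSO method for robust parameter estimation and variable selection in regression. *Computational Statistics & Data Analysis*, 56:1952–1965, 2012.

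[2] G. Ciuperca. Adaptive group LASSO selection in quantile models. arXiv:1601.08065, 2016.

[3] I. Hejný, J. Wallin, and M. Bogdan. Asymptotic distribution of low-dimensional patterns induced by non-differentiable regularizers under general loss functions. arXiv:2506.12621, 2025.

[4] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993. arXiv:1107.3806.

[5] J. Jurečková. Asymptotic relations of M-estimates and R-estimates in linear regression model. *Annals of Statistics*, 5:464–472, 1977.

[6] R. Koenker. *Quantile Regression*. Cambridge University Press, 2005.

[7] K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 26:755–770, 1998.

[8] R. Koenker and Q. Zhao. Conditional quantile estimation and inference for ARCH models. *Econometric Theory*, 12:793–813, 1996.

[9] K. Lilly. *Robust Variable Selection Methods for Grouped Data*. PhD dissertation, Auburn University, 2015.

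[10] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[11] W. Niemiro. Asymptotics for M-estimators defined by convex minimization. *Annals of Statistics*, 20:1514–1533, 1992.

[12] D. Pollard. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7:186–199, 1991.

[13] Y. Ritov. Tightness of monotone random fields. *Journal of the Royal Statistical Society, Series B*, 49:331–333, 1987.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] H. Wang and C. Leng. A note on adaptive group lasso. *Computational Statistics & Data Analysis*, 52:5277–5286, 2008.

[16] H. Wang, G. Li, and G. Jiang. Robust regression shrinkage and consistent variable selection through the LAD-Lasso. *Journal of Business & Economic Statistics*, 25:347–355, 2007.

[17] M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society, Series B*, 68:49–67, 2006.

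[18] H. Zou. The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101:1418–1429, 2006.

# Appendix A. Proofs of Theorems

## A.1 A Lemma on Two Vectors

**Lemma A.1.** *Let $T\ge0$, $\eta>0$, and $M>T+2\eta$. Let $V\subset\mathbb R^p$ contain a point within distance $\eta$ of each point of the ball $\{v:\|v\|\le M\}$. Suppose that $u,h\in\mathbb R^p$ satisfy*

$$h^Tu\le T\|u\|,\qquad (v-h)^T(u-v)\le\eta\|u-v\|\quad\text{for all }v\in V.\tag{A.1}$$

*Then $\|u+h\|\le2M$ and $\|u-h\|\le4\eta$.*

*Proof.* For vectors $\xi,\zeta$ and a number $t\ge0$,

$$\xi^T\zeta\le t\|\zeta\|\quad\Longrightarrow\quad\|\xi+\zeta\|\le\|\xi-\zeta\|+2t,\tag{A.2}$$

because $\|\xi+\zeta\|^2-\|\xi-\zeta\|^2=4\xi^T\zeta\le4t\|\zeta\|\le2t(\|\xi+\zeta\|+\|\xi-\zeta\|)$.

Put $m=(u+h)/2$ and $d=\|u-h\|/2$. Applying (A.2) to each inequality in (A.1) gives

$$\|m\|\le d+T,\qquad d\le\|m-v\|+\eta\quad\text{for all }v\in V.$$

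Choose $v\in V$ within $\eta$ of the point of the ball nearest to $m$. Then

$$d\le\max\{\|m\|-M,\,0\}+2\eta.$$

If $\|m\|>M$, we would have $\|m\|\le\|m\|-M+2\eta+T<\|m\|$. Hence $\|m\|\le M$, and so $d\le2\eta$. ∎

## A.2 The Score at the Estimator

When $A_n$ is nonsingular, $Q(\theta)\to\infty$ as $\|\theta\|\to\infty$, so a minimizer exists. We use the standard optimality condition: at a minimizer of a finite sum of finite convex functions, the summands have subgradients that add to zero [14, Theorem 23.8].

For (1.2), this provides numbers $s_i\in[-\frac12,\frac12]$, equal to $\frac12\operatorname{sgn}(y_i-x_i^T\hat\beta)$ whenever that residual is nonzero, such that the score $g=n^{-1/2}\sum_iw_ix_is_i$ satisfies

$$\|g_k\|\le\sqrt n\lambda_k\ \text{ for all }k,\qquad g_k=\sqrt n\lambda_k\frac{\hat\beta_k}{\|\hat\beta_k\|}\ \text{ if }\hat\beta_k\ne0.\tag{A.3}$$

A group with $\lambda_k=\infty$ is deleted before the condition is applied, and it satisfies (A.3) trivially. Write

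$$\psi(t)=\tfrac12-I(t\le0),\qquad Z_n=n^{-1/2}\sum_{i=1}^nw_ix_i\psi(\varepsilon_i),\qquad\Delta=\sqrt n(\hat\beta-\beta).$$

**Proposition A.2.** *Assume (A1), (A2), and (W2). If $Z_n=O_p(1)$ and $\sqrt n\,a_n\to_p0$, then*

$$\Delta=O_p(1)\qquad\text{and}\qquad g=Z_n-f(0)A_n\Delta+o_p(1).\tag{A.4}$$

*Proof.* We work on the event that $A_n$ is nonsingular, which depends only on the predictors and has probability tending to one. Let

$$R=(f(0)A_n)^{1/2},\qquad z_i=n^{-1/2}R^{-1}x_i.$$

By (A2) and (W2), both $R$ and $R^{-1}$ are $O_p(1)$. Also $\max_i\|x_i\|=o_p(\sqrt n)$, since for every $c>0$,

$$nP(\|x_1\|>c\sqrt n)\le c^{-2}E\big[\|x_1\|^2I(\|x_1\|>c\sqrt n)\big]\to0.$$

Therefore

$$f(0)\sum_iw_iz_iz_i^T=I,\qquad\sum_iw_i\|z_i\|^2=\frac p{f(0)},\qquad\max_i\|z_i\|\to_p0.\tag{A.5}$$

*Step 1: the score at a fixed point.* For a fixed $v\in\mathbb R^p$, let

$$G(v)=\sum_iw_iz_i\big[\psi(\varepsilon_i)-\psi(\varepsilon_i-z_i^Tv)\big].$$

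The $i$th bracket equals $I(\varepsilon_i\le z_i^Tv)-I(\varepsilon_i\le0)$. Given the predictors, the brackets are independent, with means $\pi_i=F(z_i^Tv)-F(0)$ and second moments $|\pi_i|$. By (A1) and (A.5), we can write $\pi_i=(f(0)+r_i)z_i^Tv$ with $\max_i|r_i|\to_p0$.

By (A.5), the conditional mean of $G(v)$ is within $p\|v\|\max_i|r_i|/f(0)$ of $v$. The conditional variances of its coordinates add to at most $p\max_i|\pi_i|/f(0)$. Both bounds are $o_p(1)$, so Chebyshev's inequality, applied conditionally, gives

$$G(v)\to_pv.\tag{A.6}$$

*Step 2: two inequalities.* Put

$$u=R\Delta,\qquad h=R^{-1}(Z_n-g)=\sum_iw_iz_i\big[\psi(\varepsilon_i)-s_i\big].$$

For $k>k_0$ we have $\Delta_k=\sqrt n\hat\beta_k$, so $g_k^T\Delta_k\ge0$ by (A.3). For $k\le k_0$ we have $\|g_k\|\le\sqrt n\,a_n$. Hence

$$h^Tu=(Z_n-g)^T\Delta\le T_n\|u\|,\qquad T_n=\|R^{-1}\|\big(\|Z_n\|+K\sqrt n\,a_n\big)=O_p(1).\tag{A.7}$$

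Next, the $i$th residual is $\varepsilon_i-z_i^Tu$. Because the sign function is nondecreasing, every term in

$$(h-G(v))^T(u-v)=\sum_iw_i\big[\psi(\varepsilon_i-z_i^Tv)-s_i\big]\big[(\varepsilon_i-z_i^Tv)-(\varepsilon_i-z_i^Tu)\big]$$

is nonnegative. Thus, for every $v$,

$$(v-h)^T(u-v)\le(v-G(v))^T(u-v)\le\|G(v)-v\|\,\|u-v\|.\tag{A.8}$$

*Step 3: application of the lemma.* Let $\delta>0$ and $0<\eta\le1$. Choose $M>2$ with $\limsup_nP(T_n\ge M-2)\le\delta$, and choose a finite nonrandom set $V$ as in Lemma A.1. By (A.6), the event

$$\Big\{T_n<M-2,\quad\max_{v\in V}\|G(v)-v\|\le\eta\Big\}$$

has probability at least $1-\delta-o(1)$. On this event, (A.7) and (A.8) give (A.1), so $\|u\|\le M+2$ and $\|u-h\|\le4\eta$. The event does not involve $\hat\beta$ or the $s_i$, so these bounds hold for all choices of them at once.

Since $\delta$ and $\eta$ are arbitrary, $u=O_p(1)$ and $h=u+o_p(1)$. Multiplying the first relation by $R^{-1}$ and the second by $R$ gives (A.4). ∎

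## A.3 Proof of Theorem 3.1

With $w_i=1$, the law of large numbers gives $A_n\to_p\Sigma$, so (W2) holds. The vectors $x_i\psi(\varepsilon_i)$ are i.i.d. Their mean is $(\frac12-F(0))E(x_1)=0$ by (A3), and their covariance is $\Sigma/4$ because $\psi^2=1/4$. The central limit theorem gives

$$Z_n\to_dN(0,\Sigma/4).\tag{A.9}$$

Proposition A.2 now applies, and its first conclusion is the theorem. ∎

## A.4 Proof of Theorem 3.2

By (A.4), $g=O_p(1)$. By (A.3), $\hat\beta_b\ne0$ forces $\|g\|\ge\sqrt n\,b_n$. Since $\sqrt n\,b_n\to_p\infty$, it follows that $P(\hat\beta_b\ne0)\to0$. ∎

## A.5 Proof of Theorem 3.3

By (A.3), $g_a=o_p(1)$. By selection consistency, $\Delta_b=0$ with probability tending to one. The rows of (A.4) for the significant groups therefore read

$$f(0)A_{n,a}\Delta_a=Z_{n,a}+o_p(1).\tag{A.10}$$

Since $A_{n,a}\to_p\Sigma_a$, the result follows from (A.9) and Slutsky's theorem. ∎

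## A.6 Proof of Theorems 3.4 and 3.5

Given the predictors, the weights are constants and the $2\psi(\varepsilon_i)$ are independent fair signs. Thus

$$E\big(\|Z_n\|^2\mid x_1,\dots,x_n\big)\le\frac1{4n}\sum_i\|x_i\|^2=O_p(1),$$

and $Z_n=O_p(1)$. Proposition A.2 gives Theorem 3.4. The argument of Section A.4 then gives Theorem 3.5. ∎

## A.7 Proof of Theorem 3.6

Equation (A.10) holds as before, so only the central limit step remains. For a unit vector $e$, the Cauchy–Schwarz inequality gives

$$(e^TA_ne)^2\le(e^TB_ne)\cdot\frac1n\sum_i\|x_i\|^2.$$

With (W2), this shows that $B_n^{-1}=O_p(1)$. Hence $B_{n,a}^{-1}$ and $\Gamma_n^{-1}$ are $O_p(1)$.

Fix a vector $t$, and put

$$c_i=\frac{w_i\,t^T\Gamma_n^{-1/2}A_{n,a}^{-1}x_{ia}}{2f(0)\sqrt n}.$$

The $c_i$ depend only on the predictors, and they satisfy $\sum_ic_i^2=\|t\|^2$ and $\max_i|c_i|\to_p0$. By (A.10),

$$t^T\Gamma_n^{-1/2}\Delta_a=\sum_ic_i\cdot2\psi(\varepsilon_i)+o_p(1).$$

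The conditional characteristic function of the sum, evaluated at $1$, is $\prod_i\cos c_i$. Since $\log\cos c=-c^2/2+O(c^4)$, this product tends in probability to $e^{-\|t\|^2/2}$. Bounded convergence and Lévy's continuity theorem give the first assertion. Slutsky's theorem gives the second. ∎

# Appendix B. Assumptions for the Weighted Method

Nothing in this appendix is used in Appendix A.

## B.1 Robust Distance Weights

Assume (A2), and let $\tilde\mu$ and $\tilde\Sigma^{-1}$ be $O_p(1)$. The weights (3.1) satisfy

$$1/w_i\le C_n(1+\|x_i\|^2),\qquad C_n=1+\|\tilde\Sigma^{-1}\|(1+\|\tilde\mu\|^2)=O_p(1).$$

In the positive semidefinite order,

$$C_nA_n\succeq\frac1n\sum_i\frac{x_ix_i^T}{1+\|x_i\|^2}.$$

The right side converges in probability to a positive definite matrix, which proves (W2).

Suppose further that $(\tilde\mu,\tilde\Sigma)$ converges in probability to a constant pair $\tau_0$ whose scatter matrix is positive definite. Let $w(x;\tau)$ denote (3.1) computed from the pair $\tau$. This function is bounded and is continuous in $\tau$ at $\tau_0$. By dominated convergence,

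$$E\Big[\|x_1\|^2\sup_{\|\tau-\tau_0\|\le\delta}|w(x_1;\tau)-w(x_1;\tau_0)|\Big]\to0\qquad\text{as }\delta\to0.$$

The law of large numbers then gives $A_n\to_pE[w(x_1;\tau_0)x_1x_1^T]$ and $B_n\to_pE[w(x_1;\tau_0)^2x_1x_1^T]$. Both limits are positive definite, so $\Gamma_n$ has a constant limit.

## B.2 Counterexamples

**Nondegeneracy cannot be dropped.** Take $p=K=2$ and $\beta=(1,0)^T$. Let $x_{i1}$, $x_{i2}$, and $\varepsilon_i$ be independent and uniform on $[-1,1]$. Set $w_i=1$ if $0<x_{i1}<n^{-1/5}$ and $x_{i2}>0$, and set $w_i=1/n$ otherwise.

Almost surely, the loss in (1.2) has gradient $-D$ at the origin, where $D=\frac12\sum_iw_ix_i\operatorname{sgn}(y_i)$. The observations of weight $1/n$ contribute at most $1/2$ in absolute value to each coordinate. Since $E[\operatorname{sgn}(y_i)\mid x_i]=x_{i1}$, the means and variances of the remaining terms give

$$D_1=\frac{n^{2/5}}{24}+O_p(n^{1/5}),\qquad D_2=\frac{n^{3/5}}{32}+O_p(n^{2/5}).$$

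Let $n\lambda_1=n^{0.45}$, so that $\sqrt n\,a_n\to0$. By convexity,

$$Q(\theta)-Q(0)\ge\sum_{k=1}^2(n\lambda_k-|D_k|)\,|\theta_k|.$$

Both choices below have $\sqrt n\,b_n\to\infty$, and each conclusion holds with probability tending to one.

- If $\lambda_2=1$, the origin is the only minimizer. Estimation consistency and the oracle property fail.
- If $n\lambda_2=n^{0.55}$, the origin is the only minimizer on the line $\theta_2=0$. It is not a global minimizer, because $D_2>n\lambda_2$. Thus $\hat\beta_2\ne0$, and selection consistency fails.

**Centered predictors cannot replace (W1).** Take $p=1$ and no penalty. Let $x_i=\pm1$ with equal probability, with weight $1$ at $+1$ and weight $1/2$ at $-1$. Let $F$ be continuous, satisfy (A1), and have $F(0)<1/2$. The derivative of $Q/n$ at $\beta+t$ converges in probability to

$$\tfrac12\big(F(t)-\tfrac12\big)-\tfrac14\big(F(-t)-\tfrac12\big).$$

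This is negative for some fixed $t>0$. By convexity, $P(\hat\beta>\beta+t)\to1$.

**The condition on $b_n$ cannot be dropped from Theorem 3.6.** With unit weights and no penalty, $g=0$. Equations (A.4) and (A.9) show that $\Delta_a$ has limiting covariance $(\Sigma^{-1})_a/(4f(0)^2)$. This differs from the oracle covariance whenever $E(x_{1a}x_{1b}^T)\ne0$.
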